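# Determinantal Perspective on Matrix Completion: The Exact Threshold for Continuous Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider matrix completion as an optimization over a single Grassmannian. Weighting the residual of each column by a determinant gives a polynomial cost whose expectation is the fully observed cost. Above an explicit sampling rate, this cost inherits the fully observed landscape in every rank, and an exchange method converges linearly from every starting point. This requires no regularizer, no bound on the condition number and no incoherence of the column space. For incoherent, well-conditioned $m\times n$ matrices of fixed rank $r$, we determine exactly when a continuous column-by-column formulation can have a benign landscape. With high probability, one exists if and only if every $r$ rows are observed together in some column. At sampling rate $p$, this occurs at $np^r=r\log m$.

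## 1 Introduction

A common way to complete a low-rank matrix $M\in\mathbb R^{m\times n}$ is to search for its column space. Let $M_j$ be the $j$-th column, and let $P_j$ project onto its observed coordinates. Eliminating one factor from the factorized least-squares problem leaves

$$
\sum_{j=1}^n\ \min_{y\in\mathbb R^r}\|P_j(Xy-M_j)\|^2, \tag{1.1}
$$

a cost on the Grassmannian of $r$-dimensional subspaces. When all entries are observed, Ahn and Suarez (2021) describe its landscape through principal angles: the cost is geodesically convex near the truth, and the other critical points are strict saddles. They ask whether this picture extends to partial observations, whether another distance between subspaces gives a better formulation, and whether the geometry suggests a new method.

With missing entries, (1.1) is not even continuous. Dai, Kerman and Milenkovic (2012) therefore replace each summand by a continuous function that still vanishes when $X$ fits the column. They exclude spurious local minima in two cases: rank one, and full observation. To our knowledge, no formulation of this kind was known to have a benign landscape beyond those cases.

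In this work, we construct one in every rank and find the exact sampling rate at which this becomes possible. We multiply the $j$-th summand of (1.1) by $\det(X^\top P_jX)$. The resulting *volume cost* is a quadratic form in Plücker coordinates, so a single operator inequality controls it on the whole manifold. Suppose that entries are observed with probability $p$.

- **Landscape.** Let $M$ have rank $r$ and a $\mu$-incoherent row space, with arbitrary column space and singular values. If $np^{r+1}\gtrsim\mu r^4\log m$, every critical point other than the truth is a strict saddle (Corollary 6). No estimator can recover arbitrary column spaces at a rate $p$ smaller by more than a factor $O((\log m)^{1/(r+1)})$ (Proposition 9).
- **Method.** A parameter-free exchange method contracts the error by $1-1/(4r)$ per step from every start. If $M$ is not of low rank, it finds a near-optimal subspace in relative error (Theorem 5).
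- **Exact threshold.** If some $r$ rows are never observed together, every continuous formulation has a false global minimizer. For incoherent, well-conditioned matrices, this is with high probability the only obstruction. As soon as it disappears, a reweighted volume cost is benign (Theorem 8).
- **Choice of distance.** The chordal cost of Dai et al. has spurious local minima in rank three, even with arbitrarily many columns (Proposition 10).

For $r\ge2$, these rates are far above the rate of order $\log n/n$ at which square incoherent matrices can be completed by other means. Theorem 8 shows that continuous formulations cannot avoid this gap. We do not analyze the landscape of (1.1) itself.

### 1.1 Related work

When both singular spaces are incoherent, the line of work begun by Candès and Recht (2009) now achieves recovery from the optimal $O(\mu rn\log n)$ entries (Hariri, 2026a,b; Yan et al., 2026). Benign landscapes are known for Euclidean factorizations with a tuned penalty, at rates depending on the condition number (Ge et al., 2016, 2017; Chen and Li, 2019). Boumal and Absil (2015) smooth (1.1) by a regularizer, after which the summands no longer vanish on exact fits. One-sided completion (Cao et al., 2023; Zhang et al., 2026) works with much sparser data, but estimates a second-moment matrix up to additive error.

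Several of our ingredients have precedents. Tsakiris (2023) expresses the completion constraints as linear equations in Plücker coordinates in order to study identifiability. Our cost is a sum of squares of such equations. Dereziński and Mahoney (2019) use determinant weights to remove inversion bias. Theorem 2 is an entrywise counterpart of projection-cost-preserving sketches (Cohen et al., 2015), which use whole columns. Its proof combines the argument of Spielman and Srivastava (2011) with a sensitivity bound like that of Varadarajan and Xiao (2012). Theorem 8 uses the localization of Garland (1973), and parallels results on random complexes in which isolated faces are the last obstruction (Linial and Meshulam, 2006; Hoffman et al., 2021).

### 1.2 Setting and notations

**Setting.** Fix $1\le r<m$ and a matrix $M$ of rank at least $r$. Its singular values, padded with zeros, are $\sigma_1\ge\dots\ge\sigma_m$, with left singular vectors $u_1,\dots,u_m$. The matrices $U,V$ contain the top $r$ left and right singular vectors. The fully observed cost and its minimum are

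$$
f_{\rm full}(X)=\tfrac12\|(I-XX^\top)M\|_F^2,\qquad f^\star=f_{\rm full}(U).
$$

Each position belongs to the observed set $\Omega$ independently with probability $p$, and $S_j=\{i:(i,j)\in\Omega\}$. We use two parameters:

$$
\ell=\max_j\Big(\|V^\top e_j\|+\frac{\|(I-UU^\top)M_j\|}{\sqrt{2f^\star}}\Big)^2,\qquad
\nu=m\max_{j:M_j\ne0}\frac{\|M_j\|_\infty^2}{\|M_j\|^2}.
$$

If $M$ has rank $r$, the fraction in $\ell$ is omitted, and $\ell=\mu r/n$ with $\mu$ the incoherence of the row space.

**Other notations.** We write $\|\cdot\|$ for the Euclidean and operator norms. Put $a_j=P_jM_j/\|P_jM_j\|$, and let $\Pi_j$ be the projection $P_j-a_ja_j^\top$. If $P_jM_j=0$, set $\Pi_j=0$. Besides the usual scalar Chernoff and Bernstein bounds, we use the following form: a sum $Y$ of independent variables in $[0,b]$ satisfies

$$
\mathbb P(Y\ge t)\le2^{-t/b}\qquad\text{for }t\ge6\,\mathbb EY. \tag{1.2}
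$$

## 2 Background on Grassmannian manifolds

### 2.1 Geodesics and principal angles

We represent a point $[X]\in\mathrm{Gr}(m,r)$ by an orthonormal frame $X=[x_1,\dots,x_r]$. Tangent vectors are matrices $\Delta$ with $X^\top\Delta=0$, under the Frobenius metric. For a suitable representative, $\Delta=[s_1z_1,\dots,s_rz_r]$, where the $z_k$ with $s_k\neq0$ are orthonormal. The corresponding geodesic has columns

$$
x_k\cos(s_kt)+z_k\sin(s_kt). \tag{2.1}
$$

The gradient and Hessian give the first two derivatives along geodesics (Edelman et al., 1998). A *strict saddle* is a critical point whose Hessian has a negative eigenvalue.

**Principal alignment** (Ahn and Suarez, 2021). A singular value decomposition of $X^\top U$ gives representatives $X$ and $\tilde U\in[U]$ with $X^\top\tilde U=\cos\Theta$. Here $\Theta=\mathrm{diag}(\theta_k)$ contains the principal angles. If $\theta_k>0$, then $\tilde u_k=x_k\cos\theta_k+z_k\sin\theta_k$ for a unit vector $z_k\perp\mathrm{col}(X)$.

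For a unit vector $y$ orthogonal to all $x_l$ with $l\ne k$, let $X[k\to y]$ be the frame with $x_k$ replaced by $y$. Since $2f_{\rm full}(X)=\|M\|_F^2-\sum_k\|M^\top x_k\|^2$,

$$
2f_{\rm full}(X[k\to y])-2f_{\rm full}(X)=\|M^\top x_k\|^2-\|M^\top y\|^2. \tag{2.2}
$$

### 2.2 Plücker coordinates and quadratic costs

The exterior power $\Lambda^k\mathbb R^m$ has an orthonormal basis $e_I$ indexed by $k$-subsets of $[m]$. The coordinates of $y_1\wedge\dots\wedge y_k$ are the maximal minors of $[y_1,\dots,y_k]$. By the Cauchy–Binet formula, its squared norm is the Gram determinant. For a matrix $P$, the operator $\Lambda^kP$ applies $P$ to each factor. We write $Q_j=\Lambda^kP_j$ in every degree $k$. It keeps the coordinates with $I\subseteq S_j$.

Let $\iota_a$ be the adjoint of $\psi\mapsto a\wedge\psi$. Expanding in an orthonormal basis containing a unit vector $a$ gives

$$
\|a\wedge\psi\|^2+\|\iota_a\psi\|^2=\|\psi\|^2. \tag{2.3}
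$$

The same expansion shows that any $\omega=a\wedge\psi$ satisfies

$$
\omega=a\wedge\iota_a\omega,\qquad\|\iota_a\omega\|=\|\omega\|. \tag{2.4}
$$

The Plücker vector $\psi_X=x_1\wedge\dots\wedge x_r$ is determined by $[X]$ up to sign. A *quadratic cost* is a function $G(X)=\frac12\langle\psi_X,H\psi_X\rangle$ with $H$ symmetric. The cost $f_{\rm full}$ is quadratic, with operator $H_0$ given by

$$
\|\psi\|_0^2:=\langle\psi,H_0\psi\rangle=\sum_j\|M_j\wedge\psi\|^2=\sum_k\sigma_k^2\|u_k\wedge\psi\|^2.
$$

The eigenvectors of $H_0$ are $\bigwedge_{k\in I}u_k$, with eigenvalues $\sum_{k\notin I}\sigma_k^2$. Thus $H_0\succeq2f^\star I$. If $M$ has rank $r$, the kernel of $H_0$ is spanned by $\psi_U$, and all other eigenvalues are at least $\sigma_r^2$.

**Definition 1 (accuracy).** A quadratic cost is *$\varepsilon$-accurate* for $M$ if $(1-\varepsilon)H_0\preceq H\preceq(1+\varepsilon)H_0$.

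Quadratic costs are especially simple along geodesics that move one column.

**Lemma 1 (rotating one column).** *Let $G$ be quadratic, and let $z\perp\mathrm{col}(X)$ be a unit vector. Put $\Delta=ze_k^\top$, $g=\langle\mathrm{grad}\,G(X),\Delta\rangle$ and $h=\mathrm{hess}\,G(X)[\Delta,\Delta]$. Then for all $t$,*

$$
G(X[k\to x_k\cos t+z\sin t])-G(X)=\tfrac g2\sin2t+\tfrac h2\sin^2t.
$$

*Proof.* Along this geodesic, the Plücker vector is $\psi_X\cos t+\psi_{X[k\to z]}\sin t$. Hence the left side is a linear combination of $\sin2t$ and $\sin^2t$. Differentiating at zero identifies the coefficients. ∎

## 3 A volume formulation over the Grassmann manifold

We first specify the class of formulations under study.

**Definition 2 (continuous formulation).** A subspace $[X]$ *fits* column $j$ if $P_jM_j\in\mathrm{col}(P_jX)$. A *continuous formulation* is a sum $\sum_jF_j$ of continuous functions $F_j:\mathrm{Gr}(m,r)\to[0,\infty)$, where $F_j$ vanishes on every subspace that fits column $j$. Each $F_j$ may depend on all the observations.

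Our first example is the *volume cost*

$$
f_{\rm vol}(X)=\frac1{2p^{r+1}}\sum_{j=1}^n\det\big([X,M_j]^\top P_j[X,M_j]\big). \tag{3.1}
$$

It uses only observed entries and can be evaluated in $O(|\Omega|r^2+nr^3)$ operations. The factor $p^{-(r+1)}$ only fixes the scale.

### 3.1 Interpretation based on principal angles

Computing a volume as base times height in two ways gives

$$
\begin{aligned}
\det\big([X,M_j]^\top P_j[X,M_j]\big)&=\det(X^\top P_jX)\,\min_y\|P_j(Xy-M_j)\|^2\\
&=\|P_jM_j\|^2\det(X^\top\Pi_jX).
\end{aligned} \tag{3.2}
$$

By the first line, $f_{\rm vol}$ is a continuous formulation, and it equals $f_{\rm full}$ when $p=1$. To read the second line, note that for $P_jM_j\neq0$ the kernel of $\Pi_j$ is the span of all completions of column $j$. The eigenvalues of $X^\top\Pi_jX$ are the squared sines of the principal angles from $[X]$ to this span. The chordal cost of Dai et al. keeps the *smallest* of them, whereas the volume cost takes their *product*.

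### 3.2 Comparison with the fully observed cost

**Theorem 2 (uniform accuracy).** *Let $\varepsilon,\delta\in(0,1)$ and $L=60\,\ell\,\varepsilon^{-2}\log(4m^r/\delta)$. Suppose that either*

1. *$p^{r+1}\ge L$, or*
2. *$p^r\ge L$ and $mp\ge\nu\big(r+1+\log\frac n{\varepsilon\delta}\big)$.*

*Then $f_{\rm vol}$ is $\varepsilon$-accurate for $M$ with probability at least $1-\delta$.*

*Proof.* The cost is quadratic, with operator $H=\sum_jH_j$ defined by

$$
\langle\psi,H_j\psi\rangle=\frac{\|Q_j(M_j\wedge\psi)\|^2}{p^{r+1}}=\sum_{|T|=r+1}\frac{\mathbf 1\{T\subseteq S_j\}}{p^{r+1}}\,(M_j\wedge\psi)_T^2. \tag{3.3}
$$

The $H_j$ are independent and positive semidefinite, and $\mathbb EH=H_0$.

Write $M_j=\sum_{k\le r}V_{jk}\sigma_ku_k+(I-UU^\top)M_j$. Cauchy–Schwarz and $H_0\succeq2f^\star I$ give

$$
\|M_j\wedge\psi\|\le\|V^\top e_j\|\,\|\psi\|_0+\|(I-UU^\top)M_j\|\,\|\psi\|\le\sqrt\ell\,\|\psi\|_0.
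$$

Therefore $H_j\preceq\ell p^{-(r+1)}H_0$.

We use the matrix Chernoff inequality (Tropp, 2012). Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$, with $\alpha I\preceq\mathbb EY\preceq I$. Then for $0<t\le1$,

$$
\mathbb P\big(\lambda_{\min}(Y)\le(1-t)\alpha\big)\le de^{-t^2\alpha/(2b)},\qquad
\mathbb P\big(\lambda_{\max}(Y)\ge1+t\big)\le de^{-t^2/(3b)}.
$$

Each $H_j$ vanishes on $\ker H_0$. Applying the inequality to $H_0^{-1/2}H_jH_0^{-1/2}$ on the range of $H_0$, with $d\le m^r$, proves the first case.

For the second case, discard zero columns and let $\mathcal E_j$ be the event $\|P_jM_j\|^2\le7p\|M_j\|^2$. Any $r+1$ entries contribute at most $p\|M_j\|^2$. By (1.2), the event fails with probability at most

$$
q:=2^{-6mp/\nu}\le\varepsilon\delta/(4096n),
$$

both unconditionally and conditionally on $T\subseteq S_j$ for any $(r+1)$-set $T$. Thus (3.3) gives

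$$
(1-q)H_0\preceq\mathbb E\sum_j\mathbf 1_{\mathcal E_j}H_j\preceq H_0.
$$

By (2.4), we can write $M_j\wedge\psi=M_j\wedge\phi$ with $\|\phi\|=\|M_j\wedge\psi\|/\|M_j\|$. On $\mathcal E_j$,

$$
\|Q_j(M_j\wedge\psi)\|^2=\|P_jM_j\wedge Q_j\phi\|^2\le7p\,\|M_j\wedge\psi\|^2.
$$

Hence $\mathbf 1_{\mathcal E_j}H_j\preceq7\ell p^{-r}H_0$. Apply the Chernoff inequality to the truncated sum, with $t=\varepsilon/2$ for the lower tail and $t=\varepsilon$ for the upper tail. Each tail has probability at most $\delta/4$. The truncated sum differs from $H$ with probability at most $nq\le\delta/2$. ∎

## 4 Geometry of the partially observed case

The theorems in this section are deterministic. Throughout, $G$ is a quadratic cost that is $\varepsilon$-accurate for $M$.

### 4.1 Geometry of critical points

**Theorem 3 (strict saddles).** *Let $\varepsilon<1/(2r-1)$ and $\gamma(X)=\max\{0,-\lambda_{\min}(\mathrm{hess}\,G(X))\}$. At every $[X]$,*

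$$
\big(1-(2r-1)\varepsilon\big)f_{\rm full}(X)\le(1+\varepsilon)f^\star+\tfrac12\|\mathrm{grad}\,G(X)\|_F\|\sin2\Theta\|_F+\tfrac12\gamma(X)\|\sin\Theta\|_F^2.
$$

*If $M$ has rank $r$, then $[U]$ is the unique minimizer of $G$, and every other critical point satisfies $\gamma(X)\ge(1-(2r-1)\varepsilon)\sigma_r^2$.*

*Proof.* Take the principal alignment and set $X^{(k)}=X[k\to\tilde u_k]$. Summing (2.2) over $k$ gives

$$
\sum_kf_{\rm full}(X^{(k)})=(r-1)f_{\rm full}(X)+f^\star.
$$

By accuracy,

$$
\sum_k\big(G(X^{(k)})-G(X)\big)\le-\big(1-(2r-1)\varepsilon\big)f_{\rm full}(X)+(1+\varepsilon)f^\star.
$$

By Lemma 1, the left side equals $\frac12\sum_{k:\theta_k>0}(g_k\sin2\theta_k+h_k\sin^2\theta_k)$, where $g_k,h_k$ are the first and second derivatives along $z_ke_k^\top$. These directions are orthonormal, so $\sum_kg_k^2\le\|\mathrm{grad}\,G(X)\|_F^2$ and $h_k\ge-\gamma(X)$. This proves the inequality.

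In rank $r$, we have $f^\star=0$ and $f_{\rm full}(X)\ge\frac12\sigma_r^2\|\sin\Theta\|_F^2$, which gives the remaining claims. ∎

**Remark 1.** The constant $1/(2r-1)$ is optimal for $r\ge2$. Let $M=U$, take a frame $Z$ orthogonal to $U$, and set $G(X)=f_{\rm full}(X)-\frac t2\det(Z^\top X)^2$ with $1<t<r$. Since $H_0\psi_Z=r\psi_Z$, a multiple of $G$ is $t/(2r-t)$-accurate. The point $[Z]$ is critical, with Hessian $t\|\Delta\|_F^2-\|U^\top\Delta\|_F^2>0$ for $\Delta\ne0$. It is thus a spurious local minimum. Now let $t\downarrow1$.

### 4.2 Geometry based on Hessian

**Theorem 4 (convexity and escaping directions).** *Let $M$ have rank $r$, let $\varepsilon<1/2$, and let $\theta$ be the largest principal angle between $[X]$ and $[U]$.*

1. *Every unit tangent vector satisfies*
$$
\mathrm{hess}\,G(X)[\Delta,\Delta]\ge(1-2\varepsilon)\sigma_r^2\cos^2\theta-(1+5r\varepsilon)\sigma_1^2\sin^2\theta.
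$$
2. *If $\cot^2\theta<1-2r\varepsilon$, the Hessian has a negative eigenvalue.*

*Proof.* Put $R=(I-XX^\top)M$ and $\rho=\|R\|_F^2$. Then $\rho\le r\|R\|^2$ and $\|R\|\le\sigma_1\sin\theta$.

For the first claim, follow (2.1) with $\sum_ks_k^2=1$, omitting indices with $s_k=0$ from all sums. At $t=0$,

$$
f_{\rm full}''=\alpha-\beta,\qquad\alpha=\sum_ks_k^2\|M^\top x_k\|^2,\quad\beta=\sum_ks_k^2\|M^\top z_k\|^2.
$$

Here $\alpha\ge\sigma_r^2\cos^2\theta$ and $\beta\le\|R\|^2$. Let $\psi=\psi_X$, and obtain $\psi_{kl}$ from it by replacing $x_k,x_l$ with $z_k,z_l$. Then

$$
\psi''=-\psi+\chi,\qquad\chi=2\sum_{k<l}s_ks_l\psi_{kl},\qquad\|\chi\|^2\le2.
$$

Work in an orthonormal basis extending the $x_k$ and $z_k$. Every term of $M_j\wedge\psi$ contains all of $x_1,\dots,x_r$, and no term of $M_j\wedge\chi$ does. So $\langle\psi,H_0\chi\rangle=0$ and $f_{\rm full}''=\|\psi'\|_0^2-\rho$. It follows that $\|\psi'\|_0^2\le\alpha+\rho$.

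The vectors $x_k\wedge\psi_{kl}$, over ordered pairs $k\ne l$, are orthonormal. Therefore $\|y\wedge\chi\|^2\le4\sum_ks_k^2\langle y,x_k\rangle^2$ for $y\in\mathrm{col}(X)$. Splitting $M=XX^\top M+R$ gives $\|\chi\|_0\le2\sqrt\alpha+\sqrt{2\rho}$.

Accuracy implies $|\langle\phi,(H-H_0)\omega\rangle|\le\varepsilon\|\phi\|_0\|\omega\|_0$ for all $\phi,\omega$. Hence

$$
|G''-f_{\rm full}''|\le\varepsilon\big(\|\psi'\|_0^2+\|\psi\|_0\|\psi''\|_0\big)\le\varepsilon\big(\alpha+2\sqrt{\alpha\rho}+(2+\sqrt2)\rho\big)\le\varepsilon(2\alpha+5\rho).
$$

The bounds on $\alpha,\beta,\rho$ now prove the first claim.

For the second claim, take the principal alignment with $\theta_k=\theta$. Then $M^\top x_k=\cos\theta\,M^\top\tilde u_k$ and $M^\top z_k=\sin\theta\,M^\top\tilde u_k$, so $\|M^\top x_k\|\le\cot\theta\,\|R\|$. Let $z$ be a top left singular vector of $R$. By Lemma 1 at $t=\pi/2$, accuracy and (2.2), the second derivative along $ze_k^\top$ is

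$$
\begin{aligned}
2G(X[k\to z])-2G(X)&\le(1+\varepsilon)\big(\|M^\top x_k\|^2-\|R\|^2\big)+2\varepsilon\rho\\
&\le-(1-\cot^2\theta-2r\varepsilon)\|R\|^2<0.\qquad∎
\end{aligned}
$$

**Remark 2.** As $r\varepsilon\to0$, the two regions become $\tan\theta<\sigma_r/\sigma_1$ and $\theta>\pi/4$. The first agrees with the fully observed convexity region of Alimisis and Vandereycken (2024). It cannot be enlarged when $r\ge2$ and $m\ge r+2$. To see this, tilt $u_1,u_r$ by $\theta$ toward orthonormal vectors $w_1,w_r\perp U$, and rotate the last column toward $u_1\sin\theta-w_1\cos\theta$. The second derivative of $f_{\rm full}$ is $\sigma_r^2\cos^2\theta-\sigma_1^2\sin^2\theta$. In particular, the convexity radius $\pi/4$ stated by Ahn and Suarez (2021, §4.2) requires $\sigma_1=\sigma_r$.

### 4.3 An exchange method

The proof of Theorem 3 suggests replacing one column at a time. The principal alignment is unknown, so we compute a substitute from $G$.

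Let $z_1,\dots,z_{m-r}$ be an orthonormal basis of $\mathrm{col}(X)^\perp$. For a unit vector $w\in\mathbb R^r$, the frame $X+(z_i-Xw)w^\top$ exchanges the direction $Xw$ for $z_i$. Up to sign, its Plücker vector is $z_i\wedge\iota_{Xw}\psi_X$, which is linear in $w$. There is therefore a symmetric $r\times r$ matrix $B$ with

$$
w^\top Bw=\frac2{m-r}\sum_iG\big(X+(z_i-Xw)w^\top\big)\qquad(\|w\|=1).
$$

> **Exchange step.**
> 1. Rotate the representative $X$ so that $B$ is diagonal.
> 2. For each $k$, minimize $G(X[k\to y])$ over unit vectors $y$ orthogonal to the other columns. Move to the best of these $r$ subspaces.

Each minimization is a symmetric eigenvalue problem of size $m-r+1$. All matrices involved can be obtained by polarization from polynomially many evaluations of $G$.

**Theorem 5 (global linear convergence).** *Let $\varepsilon\le1/(44r)$. From every starting point $X_0$, the iterates satisfy*

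$$
f_{\rm full}(X_t)\le(1+44r\varepsilon)f^\star+\Big(1-\frac1{4r}\Big)^tf_{\rm full}(X_0).
$$

*Proof.* Consider one step, after the rotation. Put $A=MM^\top$, $A_X=X^\top AX$, $\rho=2f_{\rm full}(X)$ and $\rho^\star=2f^\star$. Let $D=\mathrm{diag}(\alpha_k)$ be the diagonal of $A_X$, with columns ordered so that $\alpha_1\ge\dots\ge\alpha_r$.

By (2.2), the matrix $B$ built from $f_{\rm full}$ would be $A_X+\rho'I$, where $\rho'=\rho(1-\frac1{m-r})$. Since the actual $B$ is diagonal, accuracy gives

$$
(1-\varepsilon)(D+\rho'I)\preceq B\preceq(1+\varepsilon)(A_X+\rho'I).
$$

Thus

$$
D-A_X\preceq3\varepsilon(A_X+\rho I). \tag{4.1}
$$

Let $g\ge0$ be the largest decrease of $2f_{\rm full}$ obtainable by replacing one column of $X$. We will bound $g$ from below. By (2.2), $(\alpha_k+g)I-A$ is positive semidefinite on $\mathrm{span}(x_k)+\mathrm{col}(X)^\perp$. Test it on $x_k+y_k$ and sum over $k$. For every $Y=[y_1,\dots,y_r]$ with $X^\top Y=0$, this gives

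$$
2\,\mathrm{Tr}(X^\top AY)\le rg+q(Y),\qquad q(Y):=\sum_k\big((\alpha_k+g)\|y_k\|^2-y_k^\top Ay_k\big). \tag{4.2}
$$

Writing $Y_{\le k}$ for the first $k$ columns, we also have

$$
q(Y)=\sum_{k<r}(\alpha_k-\alpha_{k+1})\|Y_{\le k}\|_F^2+\mathrm{Tr}\big(Y^\top((\alpha_r+g)I-A)Y\big),
$$

which is a sum of nonnegative terms.

By an LQ decomposition, we may choose a representative $U=XC+Z$ with $X^\top Z=0$ and $C$ lower triangular. Both $C$ and its leading $k\times k$ blocks $C_k$ are contractions, and $(ZC^\top)_{\le k}=Z_{\le k}C_k^\top$. The last display therefore gives $q(ZC^\top)\le q(Z)$.

Put $T=I-CC^\top\succeq0$. Then $\|Z_{\le k}\|_F^2\le k-\|C_k\|_F^2=\sum_{l\le k}T_{ll}$. Summation by parts yields $\sum_k\alpha_k\|Ze_k\|^2\le\mathrm{Tr}(DT)$. Applying (4.2) to $Y=ZC^\top$, we obtain

$$
\begin{aligned}
\rho-\rho^\star&=-\mathrm{Tr}(A_XT)+2\,\mathrm{Tr}(X^\top AZC^\top)+\mathrm{Tr}(Z^\top AZ)\\
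&\le-\mathrm{Tr}(A_XT)+rg+\sum_k(\alpha_k+g)\|Ze_k\|^2\\
&\le2rg+\mathrm{Tr}\big((D-A_X)T\big).
\end{aligned}
$$

Moreover, $\mathrm{Tr}\,T\le r$ and

$$
\mathrm{Tr}(A_XT)=\|(I-UU^\top)XX^\top M\|_F^2\le(\sqrt{\rho^\star}+\sqrt\rho)^2\le4\rho.
$$

So (4.1) gives $\mathrm{Tr}((D-A_X)T)\le15r\varepsilon\rho$, and hence $g\ge(\rho-\rho^\star)/(2r)-8\varepsilon\rho$.

The method minimizes $G$ over the same replacements that define $g$. By accuracy, the new value of $2f_{\rm full}$ satisfies $\rho^+\le\frac{1+\varepsilon}{1-\varepsilon}(\rho-g)\le\rho-g+3\varepsilon\rho$. Therefore

$$
\rho^+-\rho^\star\le\Big(1-\frac1{2r}\Big)(\rho-\rho^\star)+11\varepsilon\rho\le\Big(1-\frac1{4r}\Big)(\rho-\rho^\star)+11\varepsilon\rho^\star.
$$

Iterating proves the theorem. ∎

Taking $\varepsilon=\eta/(44r)$ and $\delta=m^{-10}$ in Theorem 2 gives the following conclusion.

**Corollary 6 (landscape and recovery).** *There is an absolute constant $C$ with the following property. Let $0<\eta\le1$, and suppose that*

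$$
p^{r+1}\ge C\eta^{-2}\ell r^3\log m.
$$

*If $mp\ge C\nu(r+\log(mn/\eta))$, the exponent $r+1$ may be replaced by $r$. With probability at least $1-m^{-10}$, both of the following hold.*

- *From every start, the exchange method on $f_{\rm vol}$ satisfies $f_{\rm full}(X_t)\le(1+\eta)f^\star+(1-\frac1{4r})^tf_{\rm full}(X_0)$.*
- *If $M$ has rank $r$, then $[U]$ is the unique minimizer of $f_{\rm vol}$, and every other critical point has a Hessian eigenvalue at most $-0.95\,\sigma_r^2$.*

## 5 Sampling thresholds

### 5.1 The exact threshold for continuous formulations

For $I\subseteq[m]$, let $d_I$ be the number of columns $j$ with $I\subseteq S_j$. We call $\Omega$ *covering* if $d_I\ge1$ for every $r$-set $I$.

**Proposition 7 (obstruction).** *If $|I|=r$ and $d_I=0$, every continuous formulation vanishes at $\mathrm{span}\{e_i:i\in I\}$.*

*Proof.* Fix $j$ and choose $i\in I\setminus S_j$. Replace $e_i$ by $e_i+tM_j$ in the spanning set. For small $t\ne0$, the resulting subspace fits column $j$, since $P_j(e_i+tM_j)=tP_jM_j$. So $F_j$ vanishes there. Now let $t\to0$. ∎

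When $\Omega$ first becomes covering, the counts $d_I$ are far from equal. We compensate by averaging each squared minor over the columns that observe it. For covering $\Omega$, define the *balanced volume cost*

$$
f_{\rm bal}(X)=\frac12\sum_{j=1}^n\ \sum_{I\subseteq S_j,\ |I|=r}\frac{\det\big((\Pi_jX)_I\big)^2}{d_I},
$$

where the subscript $I$ selects rows. If $[X]$ fits column $j$, then $\Pi_jX$ has rank less than $r$. Hence $f_{\rm bal}$ is a continuous formulation. For fixed $r$, it can be evaluated in polynomial time.

**Theorem 8 (exact threshold).** *Fix $r\ge2$, $K\ge1$ and $\varepsilon>0$. Let $m\to\infty$ with $m\le n\le m^{r-1/2}$, and let $p=p(m)\in(0,1]$ be arbitrary. Let $M$ have rank $r$ and no zero column, and let $\bar M$ have columns $M_j/(\sqrt n\|M_j\|)$. Assume that*

$$
\nu\le(\log m)^K,\qquad\sigma_r(\bar M)\ge1/K.
$$

*With probability tending to one, one of the following holds.*

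1. *$\Omega$ is not covering, and every continuous formulation has a global minimizer other than $[U]$.*
2. *$\Omega$ is covering, and $f_{\rm bal}$ is $\varepsilon$-accurate for $\bar M$.*

*The probability of covering tends to $1$ if $np^r-r\log m\to+\infty$, and to $0$ if $np^r-r\log m\to-\infty$.*

The matrices $M$ and $\bar M$ have the same column space. So in the second case, with $\varepsilon\le1/(44r)$, Theorems 3–5 apply to $f_{\rm bal}$: its only local minimum is $[U]$, and the exchange method converges to it from every start.

*Proof.* Put $\lambda=np^r$. We abbreviate "with probability tending to one" to w.h.p.

**Step 1: the covering threshold.** Let $Y$ count the $r$-sets with $d_I=0$. Then $\mathbb EY=\binom mr(1-p^r)^n\le m^re^{-\lambda}$, which tends to zero if $\lambda-r\log m\to+\infty$.

Suppose that $\lambda-r\log m\to-\infty$. Then $\lambda p\to0$, $(1-p^r)^n\sim e^{-\lambda}$ and $\mathbb EY\to\infty$. Two distinct $r$-sets are both uncovered with probability at most

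$$
(1-2p^r+p^{r+1})^n\le e^{-2\lambda+\lambda p}.
$$

Thus $\mathbb EY^2\le\mathbb EY+(1+o(1))(\mathbb EY)^2$, and $Y>0$ w.h.p.

Since $r\nu<m$ for large $m$, the subspace $[U]$ is not a coordinate subspace. Proposition 7 therefore gives the first alternative whenever $\Omega$ is not covering. It remains to prove accuracy on the covering event, and by the above we may assume $\lambda\ge\frac12\log m$. Then $p\ge n^{-1/r}$, so

$$
mp\ge m^{1/(2r)},\qquad np^{r-1}\ge m^{1/r}. \tag{5.1}
$$

**Step 2: preliminary estimates.** Write $b_j=M_j/\|M_j\|$. Below, $I$ ranges over $r$-sets and $J$ over $(r-1)$-sets. W.h.p., uniformly in $j$, $J$ and $I$,

$$
\|P_jb_j\|^2=(1+o(1))p,\qquad
\Big\|\frac1{np^{r-1}}\sum_{j:J\subseteq S_j}b_jb_j^\top-\bar M\bar M^\top\Big\|=o(1),\qquad d_I\le6r\lambda. \tag{5.2}
$$

The first estimate is Chernoff's bound for summands of size at most $\nu/m$. The second is Bernstein's bound, applied to the $r^2$ entries in the basis $U$. By (5.1), both survive a union bound over polynomially many indices. The third follows from (1.2) and a union bound. Taking traces in the second estimate also gives $d_J=(1+o(1))np^{r-1}$.

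**Step 3: decomposing the operator.** Let $N_j$ be the orthogonal projection onto $a_j\wedge\Lambda^{r-1}\mathbb R^{S_j}$. An orthonormal basis of $\mathbb R^{S_j}$ containing $a_j$ shows that $\Lambda^r\Pi_j=Q_j-N_j$. Thus $f_{\rm bal}$ is quadratic, with operator

$$
H=\sum_j(Q_j-N_j)W(Q_j-N_j),\qquad W=\mathrm{diag}(1/d_I).
$$

Let $\Gamma=\mathrm{diag}(\lambda/d_I-1)$. The operators $Q_j$ and $W$ commute, $Q_jN_j=N_j$, and $\sum_jQ_jW=\mathrm{Id}$. Expanding gives

$$
H=\mathrm{Id}-\frac1\lambda\sum_jN_j-\frac1\lambda\sum_jT_j,\qquad T_j=\Gamma N_j+N_j\Gamma-N_j\Gamma N_j. \tag{5.3}
$$

Let $H_0$ now denote the fully observed operator of $\bar M$. We show that the first two terms of (5.3) approximate $H_0$ and that the last term is small.

**Step 4: the main term.** For $\psi\in\Lambda^r\mathbb R^m$, define $\psi^J\in\mathbb R^m$ by $\psi^J_i=\langle\psi,e_i\wedge e_J\rangle$. This vector vanishes on $J$, and $\sum_J\|\psi^J\|^2=r\|\psi\|^2$. From $\|N_j\psi\|=\|\iota_{a_j}Q_j\psi\|$ and (2.3),

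$$
\langle\psi,N_j\psi\rangle=\sum_{J\subseteq S_j}\langle a_j,\psi^J\rangle^2,\qquad
\langle\psi,H_0\psi\rangle=\|\psi\|^2-\sum_J\|\bar M^\top\psi^J\|^2. \tag{5.4}
$$

We use the following bound of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13), applied to a symmetric dilation. Let $Z$ have size at most $m\times n$ and independent centered entries bounded by $b$. If the variances in each row and each column sum to at most $v$, then, for an absolute constant $C$,

$$
\mathbb P(\|Z\|\ge C\sqrt v+t)\le(m+n)e^{-t^2/(Cb^2)}.
$$

Fix $J$, and condition on the rows of $\Omega$ indexed by $J$, assuming that the second estimate in (5.2) holds for $J$. Let $Z_J$ have entries

$$
(\mathbf 1\{i\in S_j\}-p)\,b_j(i),\qquad i\notin J,\quad S_j\supseteq J.
$$

We may take $b^2=\nu/m$, $v=p+2\lambda\nu/m$ and $t=\sqrt p$. By (5.1) and a union bound, w.h.p. every $J$ satisfies

$$
\|Z_J\|^2=O(p+\lambda\nu/m)=o(\lambda p).
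$$

For a unit vector $x$ vanishing on $J$, we have $\langle P_jb_j,x\rangle=p\langle b_j,x\rangle+(Z_J^\top x)_j$. Together with (5.2) and $p^2\cdot np^{r-1}=\lambda p$, this yields

$$
\frac1\lambda\sum_{j:J\subseteq S_j}\langle a_j,x\rangle^2=\|\bar M^\top x\|^2+o(1),
$$

uniformly in $J$ and $x$. Summing over $J$ in (5.4), we conclude that

$$
\Big\|\mathrm{Id}-\frac1\lambda\sum_jN_j-H_0\Big\|=o(1). \tag{5.5}
$$

**Step 5: the uneven counts.** Let $\zeta=\max_j\|\Gamma N_j\|$. Since $T_j=Q_jT_jQ_j$ and $\|T_j\|\le3\zeta$, we have $\pm T_j\preceq3\zeta Q_j$. By (5.2),

$$
\Big\|\frac1\lambda\sum_jT_j\Big\|\le\frac{3\zeta\max_Id_I}{\lambda}\le18r\zeta. \tag{5.6}
$$

By (2.4), a unit vector in the range of $N_j$ has the form $a_j\wedge\phi$ with a unit vector $\phi\in\Lambda^{r-1}\mathbb R^{S_j}$. Since $(a_j\wedge\phi)_I^2\le r\sum_{i\in I}a_j(i)^2\phi_{I\setminus i}^2$,

$$
\zeta^2\le r\max_{j,\ J\subseteq S_j}\ \sum_{i\in S_j\setminus J}a_j(i)^2\,\Gamma_{J\cup i}^2. \tag{5.7}
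$$

Fix $\delta\in(0,1/2)$, and call $I$ *atypical* if $|d_I-\lambda|>\delta\lambda$. Typical sets contribute at most $4\delta^2$ to the sum in (5.7). If $\lambda\ge\log^2m$, Chernoff's bound shows that w.h.p. no set is atypical.

Suppose instead that $\lambda<\log^2m$. Fix $j$ and $J$, and condition on the rows indexed by $J$ as before, with $J\subseteq S_j$. The events

$$
\{i\in S_j\text{ and }J\cup i\text{ is atypical}\},\qquad i\notin J,
$$

depend on different rows and are therefore independent. Given $i\in S_j$, the count $d_{J\cup i}$ has law $1+\mathrm{Bin}(d_J-1,p)$, with mean $(1+o(1))\lambda$. Since $\lambda\ge\frac12\log m$, each event has probability at most $pm^{-c}$ for some $c=c(\delta)>0$. By (1.2) and a union bound, w.h.p. at most $6pm^{1-c}+\log^2m$ of them occur, for every such $j$ and $J$.

On the covering event, $|\Gamma_I|\le\lambda<\log^2m$. Also, $a_j(i)^2\le2\nu/(mp)$ by (5.2). The atypical sets thus contribute at most

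$$
2\nu\log^4m\,\Big(6m^{-c}+\frac{\log^2m}{mp}\Big)=o(1).
$$

In both cases, $\zeta^2\le4r\delta^2+o(1)$.

**Step 6: relative error.** Equations (5.3), (5.5) and (5.6) give $\|H-H_0\|\le36r^{3/2}\delta+o(1)$. For small enough $\delta$ and large $m$, this is at most $\varepsilon/K^2$. Both $H$ and $H_0$ annihilate $\psi_U$, because $[U]$ fits every column. On $\psi_U^\perp$, we have $H_0\succeq K^{-2}\,\mathrm{Id}$. Hence $\pm(H-H_0)\preceq\varepsilon H_0$. ∎

### 5.2 Arbitrary column spaces

Without an assumption on the column space, Corollary 6 has the exponent $r+1$. This exponent is necessary for every estimator.

**Proposition 9 (lower bound).** *Let $k\ge2$ and $rk\le n$. For every measurable, possibly randomized estimator, there is a rank-$r$ matrix with $\ell\le2/k$ whose column space it recovers with probability at most $rk\,p^{r+1}$.*

*Proof.* Draw $Y\in\mathbb R^{r\times rk}$ uniformly from a small ball around $[I_r,\dots,I_r]$. Independently, draw $h$ uniformly from $[1,2]^r$. Let $M$ have top-left block $\binom{Y}{h^\top Y}$ and zeros elsewhere. At the center of the ball $\ell=1/k$, so $\ell\le2/k$ if the ball is small. The column space determines $h$.

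With probability at least $1-rkp^{r+1}$, no column of this block is fully observed. Fix such an $\Omega$. Given $h$, any $r$ coordinates of $(y,h^\top y)$ are an invertible linear function of $y$. Hence $h$ and the observed entries of the block have a joint Lebesgue density. The graph of a measurable function is a null set, so the estimator outputs $h$ with probability zero. Averaging over $M$ proves the claim. ∎

Thus success with probability $1/2$ on the class $\ell\le\ell_0=2/k$ requires $p^{r+1}\ge\ell_0/(4r)$. Corollary 6 with $\eta=1$ matches this value of $p$ within a factor $O((\log m)^{1/(r+1)})$, uniformly in $r$.

### 5.3 Other formulations

We finally return to the chordal cost of Dai et al. (2012),

$$
f_{\rm chor}(X)=\sum_j\lambda_{\min}(X^\top\Pi_jX).
$$

For fixed $m$ and $p$, Corollary 6 makes the volume cost benign once there are enough columns. The chordal cost need not become benign.

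**Proposition 10 (spurious minima of the chordal cost).** *Fix $p\le1/200$ and an integer $b\ge3/p$, and let $m=3b+2$ and $r=3$. Split rows $3,\dots,m$ into three blocks of size $b$, with normalized indicator vectors $u_1,u_2,u_3$. Let $M$ consist of $n/3$ copies of each $u_k$. As $n\to\infty$, w.h.p. $f_{\rm chor}$ has a local minimum of positive value.*

*Proof.* There are finitely many pairs $(k,S)$. W.h.p. the number of columns with $M_j=u_k$ and $S_j=S$ is $1+o(1)$ times its mean, for every pair. The same then holds simultaneously for all sums of nonnegative functions of $(M_j,S_j)$.

Let $E=\mathrm{span}(e_1,e_2)$ and $\mathcal J=\{j:1,2\in S_j,\ P_jM_j\ne0\}$. Let $z_0$ minimize $q(z)=\sum_{j\in\mathcal J}\|\Pi_jz\|^2$ over unit vectors in $E^\perp$. By symmetry, $\mathbb Eq(z)/n=c_1\|z\|^2-c_2\|U^\top z\|^2$ with $c_2>0$. Hence $z_0$ approaches $\mathrm{col}(U)$, and $\|z_0\|_\infty^2\le1/b+o(1)<p$.

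At $X_0=[z_0,e_1,e_2]$, the cost equals $q(z_0)$. This is positive, since every coordinate in a block is observed by some column of $\mathcal J$ supported on another block.

Every subspace near $[X_0]$ is spanned by $z$, $e_1+y_1$ and $e_2+y_2$. Here $z\in E^\perp$ is a unit vector with $\|z\|_\infty^2\le p$, and $Y=[y_1,y_2]$ is orthogonal to $E$ and $z$, with $\|Y\|_F^2\le1/2$. Let $X$ be an orthonormal frame of this subspace. We compare the possible decrease on $\mathcal J$ with the increase on the other columns.

*Columns in $\mathcal J$.* Put $s=\|\Pi_jz\|^2$, and write a unit vector of $\mathrm{col}(X)$ as $x=cz+w+Yw$ with $w\in E\cong\mathbb R^2$. If $s\le1/2$, then

$$
\|\Pi_jx\|^2-s\ge\tfrac14\|w\|^2-2\sqrt s\,\|P_jY\|_F\|w\|\ge-4s\|P_jY\|_F^2.
$$

If $s>1/2$, Cauchy–Schwarz gives $\|(I-\Pi_j)x\|^2\le1-s+\|Y\|_F^2$, so $\|\Pi_jx\|^2\ge s-4s^2\|Y\|_F^2$. In either case,

$$
\lambda_{\min}(X^\top\Pi_jX)\ge s-4\|P_jz\|^2\|P_jY\|_F^2-4\|P_jz\|^4\|Y\|_F^2.
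$$

Since $\|z\|_\infty^2\le p$, we have $\mathbb E[\|P_jz\|^2\|P_jy\|^2]\le2p^2\|y\|^2$ for every $y$. Rows 1 and 2 are sampled independently of the rest. These columns therefore contribute at least $q(z_0)-(16+o(1))np^4\|Y\|_F^2$.

*Columns observing row 2 but not row 1.* The eigenvalues of $X^\top\Pi_jX$ lie in $[0,1]$, and $\det(I+Y^\top Y)\le2$. If $P_jM_j\ne0$, then (3.2) gives

$$
\lambda_{\min}(X^\top\Pi_jX)\ge\det(X^\top\Pi_jX)\ge\frac{\|Q_j(M_j\wedge z\wedge y_1)\|^2}{2\|P_jM_j\|^2}.
$$

For any triple $T$ meeting the support of $M_j$, Jensen's inequality gives

$$
\mathbb E\,\frac{\mathbf 1\{T\subseteq S_j\}}{\|P_jM_j\|^2}\ge\frac{p^3}{p+3/b}\ge\frac{p^2}2.
$$

The squared distances from three orthonormal vectors to a two-dimensional subspace sum to at least one. Hence $\sum_k\|u_k\wedge z\wedge y_1\|^2\ge\|y_1\|^2$, and these columns contribute at least $(1-o(1))np^3(1-p)\|y_1\|^2/12$. Exchanging rows 1 and 2 gives the same bound for $y_2$.

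Since $(1-p)/12>16p$, the increase dominates the decrease. Thus $f_{\rm chor}(X)\ge q(z_0)$ near $[X_0]$. ∎

## 6 Discussion

Three questions remain open.

**Conditioning at the exact threshold.** Corollary 6 allows any condition number, but it loses a factor of order $\mu r^3$ in $np^r$. Theorem 8 is exact, but it assumes a fixed rank and a lower bound on $\sigma_r(\bar M)$. We do not know whether that lower bound can be replaced by a bound on leverage scores.

**Below the threshold.** When $\Omega$ is not covering, Proposition 7 shows that a column-by-column cost with the correct minimizer must be discontinuous, as (1.1) is, or must penalize some exact fits. The false minimizers it produces are highly coherent. It is open whether the exchange method avoids them from a random start at much lower sampling rates.

**Geometry of related problems.** Section 4 uses only that the cost is quadratic in Plücker coordinates and accurate. Any observation model admitting such a cost therefore has the same landscape and the same convergent method. Finding one for data with gross corruptions would extend these results to robust subspace recovery.
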